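\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{L}_2^{n\times d}}

\title{Bounding Targeting Accuracy with a Single Privacy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Programs that allocate aid or credit from privatized data need to know how often privatization will change a decision. The main theorem of Kohli and Blumenstock gives a necessary condition for a decision to be preserved with probability $\gamma$ under $(B,\epsilon,\delta)$-targeted differential privacy. This paper proves that theorem in a few lines and without lemmas: we bisect until two datasets with opposite decisions are within distance $B$, and then apply the definition of privacy once. The argument gives the stronger bound $\gamma\le(e^\epsilon+\delta)/(e^\epsilon+1)$, which is sharp and does not involve $B$. We also give a short, self-contained proof of their second theorem, the privacy guarantee for their projection algorithm.
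\end{abstract}

\section*{Introduction}

When personal data determine who receives a cash transfer or a loan, the noise that protects an individual can also change the decision about that individual. Kohli and Blumenstock \cite{KB} study this tension using \emph{targeted differential privacy} (TDP), which hides changes of size at most $B$ to a single record. Their main theorem \cite[Theorem 1]{KB} states that if a $(B,\epsilon,\delta)$-TDP algorithm preserves a nontrivial eligibility decision with probability at least $\gamma\in[\frac12,1)$ on every dataset, then
\begin{equation}\label{eq:KB}
\ceil{2B^{-1}}\ge\ceil{\epsilon^{-1}\ln Q},
\qquad\text{where}\qquad
Q=\frac{\delta+\gamma(e^\epsilon-1)}{\delta+(1-\gamma)(e^\epsilon-1)}.
\end{equation}

This paper contributes three results. The first is a simpler proof of that theorem, under the same hypotheses. The second is the exact accuracy limit under those hypotheses, which the simpler proof reveals. The third is a direct proof that the private projection algorithm of \cite{KB} satisfies TDP, with a smaller additive privacy parameter. Complete proofs appear in the \emph{Supplemental Information}. The proof of the main theorem is Section~\ref{sec:main} there, and it needs only the definitions.

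\section*{A bisection argument for the limits of private targeting}

The original proof starts from two datasets that differ in one record and receive opposite decisions. It joins them by a chain of steps of length at most $B$ and tracks the privacy loss along the chain. This requires a group privacy bound (the ``switch lemma''), proved by iterating the privacy inequality and summing a geometric series. The proof combines that bound with a post-processing lemma, solves for the length of the chain, and rounds.

We observe that no privacy loss needs to be accumulated. The midpoint of the two datasets disagrees with one of them, so repeated halving gives a disagreeing pair within distance $B$. Accuracy is assumed on every dataset, and in particular on this pair. The definition of TDP then gives
\[
\gamma\le e^\epsilon(1-\gamma)+\delta,
\]
which is the inequality $Q\le e^\epsilon$ in another form. Thus \eqref{eq:KB} holds because its right side is at most $1$ and its left side is at least $1$.

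\section*{Discussion}

The shorter proof changes how \eqref{eq:KB} should be read. The condition appears to leave room for higher accuracy as $B$ decreases. When accuracy is required on every dataset, however, the best possible value is $(e^\epsilon+\delta)/(e^\epsilon+1)$ for every $B$ (Proposition~\ref{prop:sharp}). This is consistent with the empirical gains that \cite{KB} reports in Togo and Nigeria, which are population averages on particular datasets. The parameter $B$ returns when accuracy is required only at two specified datasets, and Proposition~\ref{prop:pair} records the bound for that case. Guidance on choosing $B$ should therefore rest on an accuracy requirement that exempts cases close to the eligibility boundary.

\section*{Methods}

\subsection*{Targeted Differential Privacy}

\paragraph{Preliminaries.} We use the definitions of \cite{KB}. A \emph{dataset} is a real $n\times d$ matrix whose rows lie in the closed Euclidean unit ball, and $\D$ is the set of datasets. Two datasets are \emph{classic neighbors} if they differ in exactly one row. Their \emph{distance} is the Euclidean distance between the two versions of that row, and they are \emph{$B$-neighbors} if this distance is at most $B$. Throughout, $B,\epsilon>0$, $\delta\ge0$, and all events and decision rules are measurable.

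\begin{defn}
A randomized algorithm $A$ on $\D$ is \emph{$(B,\epsilon,\delta)$-TDP} if
\[
\P(A(X)\in E)\le e^\epsilon\,\P(A(X')\in E)+\delta
\]
whenever $X,X'$ are $B$-neighbors and $E$ is an event.
\end{defn}

\begin{defn}
A \emph{targeting process} is a deterministic map $T:\D\to\{0,1\}$. It is \emph{minimally responsive} if it takes different values on some pair of classic neighbors. A randomized algorithm $A:\D\to\D$ is \emph{$\gamma$-accurate} for $T$ if $\P(T(A(X))=T(X))\ge\gamma$ for every $X\in\D$.
\end{defn}

\paragraph{Related accuracy bounds.} The only earlier proof of \eqref{eq:KB} that we know is the one in \cite{KB}, which adapts the usual group privacy argument \cite{DR}. Later work of Jacobsen and Kohli \cite{JK} studies private allocation in a different model.

The ingredients of our proof are classical. The bound $\gamma\le e^\epsilon(1-\gamma)+\delta$ for two neighbors with different answers is an instance of the hypothesis testing view of privacy \cite{WZ,KOV}. The closest earlier work is that of D'Oliveira, M\'edard and Sadeghi \cite[proof of Corollary 2]{DMS}, who use this bound at the boundary of a two-colored graph of datasets and obtain the value $(e^\epsilon+\delta)/(e^\epsilon+1)$. Randomized response attains that value \cite{Warner,HLM}. Barthe et al.\ \cite{Barthe} explain why private algorithms cannot be expected to be accurate near inputs where the correct answer changes, and they define accuracy in terms of the distance to such inputs. Our contribution is to notice that bisection reduces the theorem of \cite{KB} to the boundary bound, whatever the value of $B$.

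\paragraph{The exact condition for accurate targeting.} For $\delta<1$ and a minimally responsive $T$, Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} show that a $\gamma$-accurate $(B,\epsilon,\delta)$-TDP algorithm exists if and only if
\[
\gamma\le\gamma^*:=\frac{e^\epsilon+\delta}{e^\epsilon+1}.
\]

\begin{ex}
Example 1 of \cite{KB} takes $\gamma=0.99$ and $\delta=10^{-4}$, with $2B^{-1}$ an integer. Condition \eqref{eq:KB} leaves the candidates $B\le0.4$ when $\epsilon=1$ and $B\le1$ when $\epsilon=4$; the authors caution that these need not be feasible. In fact none is feasible, since $\gamma^*<0.732$ in the first case and $\gamma^*<0.983$ in the second. For any $B$, the requirement can be met exactly when $\epsilon\ge\ln 98.99\approx4.595$.
\end{ex}

\subsection*{Private Projection Algorithm}

Algorithm 1 of \cite{KB} takes a dataset $X$, an integer $k\ge1$, and parameters $B\in(0,2]$, $\epsilon_1>0$ and $\epsilon_2,\delta_1,\delta_2\in(0,1)$. Put
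\[
L_1=\ln\frac1{\delta_1},\qquad L_2=\ln\frac{1.25}{\delta_2},\qquad
M=dk\ln\frac{1+2e}{3}+\ln\frac2{\delta_1}.
\]
In this notation its noise variances are
\[
\sigma_1^2=\frac{2B^2M(L_1+\epsilon_1)}{k^2\epsilon_1^2},\qquad
\sigma_2^2=\frac{8B^2L_2}{\epsilon_2^2},
\]
and it proceeds as follows, with all draws independent.
\begin{enumerate}
\item Draw a $d\times k$ matrix $R$ with entries uniform on $\{-1,0,1\}$.
\item Form $P_{priv}$ by adding $N(0,\sigma_1^2)$ noise to each entry of $k^{-1}XR$.
\item Form the symmetric matrix $C_{priv}$ by adding $N(0,\sigma_2^2)$ noise to each entry of $X^TX$ on or below the diagonal and reflecting.
\item Output $P_{priv}(V^TR)^\dagger V^T$, where $V$ holds the right singular vectors of $C_{priv}$ and $\dagger$ is the pseudo-inverse.
\end{enumerate}

Theorem 2 of \cite{KB} states that this algorithm is $(B,\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-TDP. Its proof combines a tail bound for $R$, two cited analyses of Gaussian noise \cite{KKMM,DTTZ}, and a composition lemma. Theorem~\ref{thm:alg} replaces these four ingredients with one exponential moment of the privacy loss. The moment method is standard \cite{Abadi,BS}, and inequality \eqref{eq:moment} below is a slightly weaker form of a bound of Canonne, Kamath and Steinke \cite[Proposition 12]{CKS}. The two sensitivity estimates and the binomial moment that we use also appear in \cite{KB}. We prove each of these facts where it is needed.

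\section*{Supplemental Information}

\section{Supplementary Note: Accurate Targeting}

\subsection{Proof of the main theorem}\label{sec:main}

The following is Theorem 1 of \cite{KB}, strengthened by the middle term ``$1$''.

\begin{thm}\label{thm:main}
Suppose $A:\D\to\D$ is $(B,\epsilon,\delta)$-TDP and is $\gamma$-accurate for a minimally responsive targeting process $T$, where $\gamma\in[\frac12,1)$. Then, with $Q$ as in \eqref{eq:KB},
\[
\ceil{2B^{-1}}\ \ge\ 1\ \ge\ \ceil{\epsilon^{-1}\ln Q}.
\]
If also $2B^{-1}\in\mathbb{Z}$ and $\gamma>\frac12$, then $B\le2/\ceil{\epsilon^{-1}\ln Q}$.
\end{thm}

\begin{proof}
Take classic neighbors $X,X'$ with $T(X)\ne T(X')$. Their midpoint is a dataset, since the unit ball is convex, and its value under $T$ differs from that of one endpoint. The midpoint and that endpoint are again classic neighbors on which $T$ differs, at half the distance. After finitely many halvings we may thus assume that $X,X'$ are $B$-neighbors.

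Let $E=\{Y:T(Y)=T(X)\}$. Accuracy at $X$, privacy, and accuracy at $X'$ give, in turn,
\begin{equation}\label{eq:one}
\gamma\ \le\ \P(A(X)\in E)\ \le\ e^\epsilon\,\P(A(X')\in E)+\delta\ \le\ e^\epsilon(1-\gamma)+\delta.
\end{equation}
Multiplying by $e^\epsilon-1$ and adding $\delta$ yields
\[
\delta+\gamma(e^\epsilon-1)\le e^\epsilon\bigl(\delta+(1-\gamma)(e^\epsilon-1)\bigr),
\]
that is, $Q\le e^\epsilon$. Hence $\ceil{\epsilon^{-1}\ln Q}\le1\le\ceil{2B^{-1}}$.

If $\gamma>\frac12$, then $Q>1$, so $\ceil{\epsilon^{-1}\ln Q}=1$. The last claim then reads $B\le2$, which holds when $2B^{-1}$ is a positive integer.
\end{proof}

\subsection{Sharpness and the role of $B$}

Inequality \eqref{eq:one} rearranges to $\gamma\le\gamma^*$. Randomized response shows that this cannot be improved.

\begin{prop}\label{prop:sharp}
If $\delta<1$ and $T$ is minimally responsive, then some algorithm is $\gamma^*$-accurate for $T$ and $(B,\epsilon,\delta)$-TDP for every $B$.
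\end{prop}

\begin{proof}
Fix datasets $Y^{(0)},Y^{(1)}$ with $T(Y^{(b)})=b$. On input $X$, output $Y^{(T(X))}$ with probability $\gamma^*$ and the other dataset otherwise. This is $\gamma^*$-accurate. An event containing both outputs or neither has the same probability on all inputs. Any other event has probability $\gamma^*$ or $1-\gamma^*$ on each input, and $1-\gamma^*\le\gamma^*=e^\epsilon(1-\gamma^*)+\delta$.
\end{proof}

Although the theorem in \cite{KB} assumes accuracy on every dataset, its proof there uses accuracy on only two. For completeness we record what that argument gives. The proof below is theirs, shortened by a shift that removes the geometric series.

\begin{prop}\label{prop:pair}
Let $A:\D\to\D$ be $(B,\epsilon,\delta)$-TDP, and let $X,X'$ be classic neighbors at distance $r$ with $T(X)\ne T(X')$. If $\gamma\in[\frac12,1)$ and $\P(T(A(Y))=T(Y))\ge\gamma$ for $Y\in\{X,X'\}$, then $\ceil{rB^{-1}}\ge\ceil{\epsilon^{-1}\ln Q}$.
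\end{prop}

\begin{proof}
Put $c=\delta/(e^\epsilon-1)$, so that $p\le e^\epsilon p'+\delta$ is equivalent to $p+c\le e^\epsilon(p'+c)$. Apply this to the event $E=\{Y:T(Y)=T(X)\}$ along $s=\ceil{rB^{-1}}$ equal steps from $X$ to $X'$. The result is $\gamma+c\le e^{s\epsilon}(1-\gamma+c)$, which says that $Q\le e^{s\epsilon}$. Since $s$ is an integer, the claim follows.
\end{proof}

\section{Supplementary Note: Privacy of the Projection Algorithm}

This note is independent of the previous one. Since $\max\{\delta_1,\delta_2\}<\delta_1+\delta_2$, the following result implies Theorem 2 of \cite{KB}.

\begin{thm}\label{thm:alg}
The private projection algorithm is $(B,\epsilon_1+\epsilon_2,\max\{\delta_1,\delta_2\})$-TDP.
\end{thm}

\begin{proof}
Write $\epsilon=\epsilon_1+\epsilon_2$, and fix $B$-neighbors $X,X'$ with differing rows $x,x'$. Let the vector $W$ list the entries of $P_{priv}/\sigma_1$ and the entries of $C_{priv}/\sigma_2$ on or below the diagonal. The output is a function of $(R,W)$, so it suffices to bound $\P_X(E)-e^\epsilon\P_{X'}(E)$ for events $E$ concerning $(R,W)$, where the subscript indicates the input.

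Let $S$ be the number of nonzero entries of $R$, so that $\E e^S=((1+2e)/3)^{dk}\le e^M$. Given $R$, the vector $W$ is Gaussian with identity covariance, and its means under $X$ and $X'$ differ by a vector $u$. The Cauchy--Schwarz and triangle inequalities give
\[
\|(x-x')R\|_2^2\le B^2S,\qquad
\|x^Tx-x'^Tx'\|_F=\|x^T(x-x')+(x-x')^Tx'\|_F\le2B.
\]
Substituting the values of $\sigma_1$ and $\sigma_2$, we obtain
\[
\frac{\|u\|_2^2}{2}\le\rho_1\frac SM+\rho_2,
\qquad\text{where}\qquad
\rho_1=\frac{\epsilon_1^2}{4(L_1+\epsilon_1)},\quad\rho_2=\frac{\epsilon_2^2}{4L_2}.
\]

Let $Z$ be the log-likelihood ratio of $(R,W)$ under $X$ against $X'$. The law of $R$ does not depend on the input. Hence, under $X$ and given $R$, the variable $Z$ is normal with mean $\|u\|_2^2/2$ and variance $\|u\|_2^2$. For real $t$ and $\lambda>0$, the bound $1-e^{-t}\le\min\{1,t\}$ gives $(1+\lambda)(1-e^{-t})\le1+\lambda t\le e^{\lambda t}$. Therefore
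\begin{align}
\P_X(E)-e^\epsilon\P_{X'}(E)=\E_X\bigl[\mathbf 1_E\,(1-e^{\epsilon-Z})\bigr]
&\le\frac{\E_X e^{\lambda(Z-\epsilon)}}{1+\lambda}\label{eq:moment}\\
&\le\frac{e^{-\lambda\epsilon}}{1+\lambda}\,\E\,e^{\lambda(\lambda+1)(\rho_1S/M+\rho_2)}.\label{eq:gap}
\end{align}

Set $\lambda_i=2L_i/\epsilon_i$ and choose $\lambda=\min\{\lambda_1,\lambda_2\}$. Because
\[
\lambda_1(\lambda_1+1)\rho_1=L_1\,\frac{2L_1+\epsilon_1}{2L_1+2\epsilon_1}\le L_1\le M,
\]
the number $\theta=\lambda(\lambda+1)\rho_1/M$ lies in $(0,1]$. Jensen's inequality gives $\E e^{\theta S}\le(\E e^S)^\theta\le e^{\theta M}$. So \eqref{eq:gap} is at most $e^{g_1(\lambda)+g_2(\lambda)}$, where
\[
g_1(t)=t(t+1)\rho_1-t\epsilon_1,\qquad g_2(t)=t(t+1)\rho_2-t\epsilon_2-\ln(1+t).
\]
Direct substitution shows that
\[
g_1(\lambda_1)\le-L_1=\ln\delta_1,\qquad
g_2(\lambda_2)=\ln\delta_2+\frac{\epsilon_2}{2}-\ln\bigl(1.25(1+\lambda_2)\bigr)\le\ln\delta_2.
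\]
The last inequality uses $\epsilon_2<1$, $\lambda_2>2\ln1.25>0.4$, and $1.25\cdot1.4>\sqrt e$. Each $g_i$ is convex and vanishes at $0$, so $g_i\le0$ on $[0,\lambda_i]$. Since $\lambda=\lambda_i$ for some $i$, we conclude that $g_1(\lambda)+g_2(\lambda)\le\ln\max\{\delta_1,\delta_2\}$, as required.
\end{proof}

\end{document}
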